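# A Time–Data Tradeoff for Euclidean Smoothing Methods in Positive Semidefinite Rank-based Correlation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank-based correlation matrix can be made positive semidefinite by projecting it in a smoothed elementwise $\ell_\infty$ norm. We study how many iterations this takes when the goal is an elementwise statistical error $x$. We consider accelerated gradient and splitting methods that start at the transformed Kendall's tau matrix and use standard Euclidean steps, with arbitrary smoothings and restarts. Let $r=\sqrt{\log d/n}$, and suppose that $d\ge n$ and $Cr\le x\le c\sqrt r$. We prove that the worst-case complexity of this class over nonparanormal models, at confidence $1-d^{-3}$, is of order $d\log d/(nx^2)$. In particular, the parametric rate requires order $d$ eigendecompositions, however the smoothing is chosen. Without the factor $\log d$, the lower bound holds with probability $0.9$. The hard model is sparse but nearly singular. The matching upper bound uses one restart and a factorization lemma, and improves the dependence on $x$ given by Nesterov smoothing.

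## 1 Introduction

The nonparanormal model describes a $d$-dimensional vector that becomes Gaussian after increasing marginal transformations (Liu et al., 2009). Its conditional independence graph is determined by the latent correlation matrix $\Sigma^*$. From $n$ observations, the transformed Kendall's tau matrix $\widehat S$ estimates all entries of $\Sigma^*$ at the rate (Liu et al., 2012)
$$r=\sqrt{\log d/n}.$$
This matrix can be indefinite, which makes regression-based graph estimators nonconvex. A common remedy is to project onto the positive semidefinite cone in the elementwise $\ell_\infty$ norm. The same remedy is used under measurement error and contamination (Datta and Zou, 2017; Loh and Tan, 2018).

Zhao, Roeder and Liu (2014), henceforth ZRL, smooth the norm with a parameter $\mu$ (Nesterov, 2005) and apply an accelerated proximal gradient method. Each iteration costs one eigendecomposition. They show that $\mu\asymp r$ preserves the statistical rate, and obtain $O(\epsilon^{-1/2}r^{-1/2})$ iterations for objective accuracy $\epsilon$. The constant contains a Frobenius distance that may grow with $d$. This leaves open how many iterations statistical accuracy requires, and whether another smoothing could do better.

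In this paper we answer both questions for a class of *smoothing schemes* (Definition 3.1). A scheme starts at $\widehat S$ and takes accelerated gradient or splitting steps of standard length. It may use any smooth convex surrogate and may restart at will. For $d\ge n$, target error $Cr\le x\le c\sqrt r$, and confidence $1-d^{-3}$, we prove matching upper and lower bounds for each row below.

| Method | Worst-case iterations |
|---|---|
| One constant-step run with $\mu=r$, as tuned by ZRL | $d\,(r/x)^{1/2}$ |
| One constant-step run with $\mu=x$, the classical tuning | $d\,(r/x)$ |
| Best smoothing scheme, attained by two runs | $d\,(r/x)^{2}$ |

All three have order $d$ at the parametric rate, so the algorithm of ZRL cannot be improved there within this class. At coarser accuracy it can be improved polynomially. The last row says that the number $t$ of iterations and the sample size trade off as $nt\asymp d\log d/x^2$.

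Classical first order lower bounds choose the objective adversarially (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). They do not apply to a fixed norm with a sampled input. Chandrasekaran and Jordan (2013) and Bruer et al. (2014) exhibit achievable time–data tradeoffs for denoising and linear inverse problems, the latter through smoothing. Decreasing the smoothing parameter between runs is a known device (Becker et al., 2011), which Xu et al. (2016) analyze under a local error bound. Our upper bound assumes no such condition. We know of no earlier lower bound on the iterations that this projection needs to reach statistical accuracy.

§2 reviews the smoothed projection. §3 introduces the schemes, the two-stage algorithm and the hard model. §4 states the results, and §5 discusses their scope. All proofs are in the appendices.

## 2 Background

For a matrix $A$, let $|A|_\infty=\max_{j,k}|A_{jk}|$ and $|A|_1=\sum_{j,k}|A_{jk}|$. The Frobenius and spectral norms are $\|A\|_F$ and $\|A\|_2$. Gradients and Lipschitz constants refer to the Frobenius inner product on symmetric matrices. The map $\Pi_+$ replaces negative eigenvalues by zero. It is the Frobenius projection onto the positive semidefinite cone. The letters $c,C$ denote positive universal constants, and $n,d\ge2$.

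### 2.1 Transformed Kendall's Tau

We observe $n$ independent copies $X^1,\dots,X^n$ of a vector whose image under strictly increasing marginal transformations is $N(0,\Sigma^*)$, where $\Sigma^*$ is a correlation matrix. Define
$$\widehat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(X^i_j-X^{i'}_j)\operatorname{sign}(X^i_k-X^{i'}_k),\qquad \widehat S_{jk}=\sin(\pi\widehat\tau_{jk}/2).$$
These statistics depend only on ranks, so we may take the data to be Gaussian. With $\tau_{jk}=\mathbb E\widehat\tau_{jk}$, one has $\Sigma^*_{jk}=\sin(\pi\tau_{jk}/2)$.

**Lemma 2.1** (Liu et al., 2012). *With probability at least $1-d^{-3}$, we have $\max_{j,k}|\widehat\tau_{jk}-\tau_{jk}|\le6r$ and $|\widehat S-\Sigma^*|_\infty\le9r$.*

These constants follow from Hoeffding's bound $\mathbb P(|\widehat\tau_{jk}-\tau_{jk}|>s)\le2e^{-ns^2/6}$ at $s=\sqrt{30}\,r$.

We call a matrix $S$ *$x$-accurate* if $S\succeq0$ and $|S-\Sigma^*|_\infty\le x$.

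### 2.2 Smoothed Projection

The smoothed norm of ZRL, multiplied by $\mu$, is
$$H_\mu(A)=\max_{|V|_1\le\mu}\Big\{\langle V,A\rangle-\tfrac12\|V\|_F^2\Big\}=\min_{E+R=A}\Big\{\mu|E|_\infty+\tfrac12\|R\|_F^2\Big\}.\tag{2.1}$$
This is the Moreau envelope of $\mu|\cdot|_\infty$, so it is convex with a $1$-Lipschitz gradient. The second expression gives
$$\mu|A|_\infty-\mu^2/2\le H_\mu(A)\le\mu|A|_\infty.\tag{2.2}$$
The estimator of ZRL minimizes $H_\mu(S-\widehat S)$ over $S\succeq0$.

## 3 Methodology

### 3.1 Smoothing Schemes

A *surrogate* is a convex function $F$ with a $1$-Lipschitz gradient and $F\ge F(0)=0$. The step size is absorbed into $F$. Examples are $H_\mu$, a normalized log-sum-exp smoothing, and half the squared distance to a box around zero.

An *accelerated run* starts at $S^{(0)}=W^{(0)}$ and uses surrogates $F_1\ge F_2\ge\cdots$. With $\theta_k=2/(k+1)$ and $f_k=F_k(\,\cdot-\widehat S)$, it computes
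$$\begin{aligned}
M^{(k)}&=(1-\theta_k)S^{(k-1)}+\theta_kW^{(k-1)},\\
W^{(k)}&=\Pi_+\big(W^{(k-1)}-\theta_k^{-1}\nabla f_k(M^{(k)})\big),\\
S^{(k)}&=(1-\theta_k)S^{(k-1)}+\theta_kW^{(k)}.
\end{aligned}\tag{3.1}$$
We write $\mathrm{APG}(\mu)$ for the case $F_k=H_\mu$. This is Algorithm 1 of ZRL with their constant step size.

Smoothness guarantees the sufficient decrease condition
$$f_k(S^{(k)})\le f_k(M^{(k)})+\langle\nabla f_k(M^{(k)}),S^{(k)}-M^{(k)}\rangle+\tfrac12\|S^{(k)}-M^{(k)}\|_F^2.\tag{3.2}$$
A *backtracking run* is (3.1) with $F_k=\eta_kF$ for a surrogate $F$. The multipliers $\eta_1\ge\eta_2\ge\cdots>0$ may be arbitrarily large, provided that (3.2) holds at every step.

A *splitting run* starts at $S^{(0)}=Z^{(0)}$, uses arbitrary surrogates, and computes
$$G^{(k)}=\nabla f_k(Z^{(k-1)}),\qquad S^{(k)}=\Pi_+(Z^{(k-1)}-2G^{(k)}),\qquad Z^{(k)}=S^{(k)}+G^{(k)}.$$
For $F_k=H_\mu$, this is the Douglas–Rachford method for the unsmoothed projection. It is equivalent to ADMM, the approach of Datta and Zou (2017).

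**Definition 3.1.** *A smoothing scheme is a sequence of accelerated or splitting runs. The first run starts at $\widehat S$ and may also be a backtracking run. Each later run starts at a convex combination of $\widehat S$ and earlier iterates $S^{(k)}$. The output is an iterate $S^{(k)}$ with $k\ge1$, and the cost is the total number of iterations.*

All choices may depend on the data. Our lower bounds hold even if they depend on $\Sigma^*$.

The first lemma is a version of the standard estimate for (3.1); see Tseng (2008).

**Lemma 3.2.** *For an accelerated or backtracking run, every $P\succeq0$ and every $t\ge1$,*
$$F_t(S^{(t)}-\widehat S)\le4F_1(P-\widehat S)+2\|S^{(0)}-P\|_F^2/t^2,\tag{3.3}$$
$$\|S^{(t)}-P\|_F\le\|S^{(0)}-P\|_F+t\sqrt{2F_1(P-\widehat S)}.\tag{3.4}$$

The proof is in Appendix D. Inequality (3.4) leads to a bound on how far any scheme can travel, and this bound does not involve the smoothing.

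**Lemma 3.3.** *Let $\rho=\|\widehat S-\Pi_+(\widehat S)\|_F$. Any output $S$ of a smoothing scheme with $t$ iterations satisfies $\|S-\widehat S\|_F\le4t\rho$.*

The proof is in Appendix E.

### 3.2 A Two-stage Algorithm

By (2.1), a run with a large $\mu$ leaves a residual $E+R$, where $E$ is elementwise small and $R$ is controlled only in Frobenius norm. The next lemma exchanges $R$ for a perturbation whose entries are bounded by a geometric mean of the two sizes.

**Lemma 3.4.** *Let $S,N,R$ be symmetric $d\times d$ matrices with $S\succeq0$ and $S+N-R\succeq0$. There is a matrix $B$ such that*
$$S-R+B+B^T\succeq0\qquad\text{and}\qquad\max_j\|Be_j\|_2^2\le|N|_\infty\|R\|_F.$$

The proof is in Appendix F. The lemma bounds whole columns of $B$, so it controls both $|B|_\infty$ and $\|B\|_F/\sqrt d$. As a result, about $\sqrt d$ further iterations suffice. The algorithm never computes $B$.

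> **Algorithm 1** Two-stage smoothed projection.
>
> **Input:** $\widehat S$, a noise level $\varepsilon>0$, and an integer $t\ge1$. Set $\beta=\max\{1,d/t\}$.
>
> 1. From $\widehat S$, perform $t$ iterations of $\mathrm{APG}(\mu_1)$ with $\mu_1=\beta^2\varepsilon$.
> 2. From the result, perform $\lceil\sqrt d\,\rceil$ iterations of $\mathrm{APG}(\mu_2)$ with $\mu_2=\sqrt\beta\,\varepsilon$.
>
> **Output:** the last iterate $\widetilde S$.

### 3.3 A Hard Nonparanormal Model

By Lemma 3.3, a hard input is close to the cone in Frobenius norm but far from every accurate matrix.

Let $X_0\sim N(0,1)$ be independent of $Y\sim N\big(0,\frac43(I_4-\frac14\mathbf 1\mathbf 1^T)\big)$. For $0<\omega\le1/2$, put
$$X_a=\omega X_0+\sqrt{1-\omega^2}\,Y_a,\qquad a=1,\dots,4.\tag{3.5}$$
All five variables have unit variance, and $\frac14\sum_aX_a=\omega X_0$. We call $X_0$ the *hub* of this block.

Take eight independent blocks. Keep one copy of each hub. Fill the other $d-8$ coordinates with copies of the remaining 32 variables, using at least $d/40$ copies of each. This is possible for large $d$. Let $\Sigma^0$ be the resulting correlation matrix.

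Sampling noise can make $\widehat S$ indefinite along the linear relation of a block. Raising eight diagonal entries restores semidefiniteness, so $\rho$ is small. An accurate repair must instead move the large blocks of copies. Appendix A proves these statements and makes the model nonsingular.

## 4 Statistical Theory

We begin with the lower bound.

**Theorem 4.1.** *There are universal constants $c,C$ with the following property. Let $d\ge n$, let $(\nu,p)$ be either $(r,1/d)$ or $(n^{-1/2},0.9)$, and let $C\nu\le x\le c\sqrt\nu$. There is a nonsingular correlation matrix $\Sigma^*$, whose graph has maximum degree at most five, such that the following hold simultaneously with probability at least $p$.*

*(i) Every smoothing scheme needs at least $c\,d\nu^2/x^2$ iterations to produce an $x$-accurate matrix.*

*(ii) For every $\mu>0$, $\mathrm{APG}(\mu)$ started at $\widehat S$ needs at least $c\,d\nu/\sqrt{\mu x}$ iterations to do so.*

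The proof is in Appendix A. The matching upper bounds are deterministic, so they apply to any elementwise accurate pilot estimator.

**Theorem 4.2.** *Suppose that $\widehat S$ is symmetric, $\Sigma^*\succeq0$ and $|\widehat S-\Sigma^*|_\infty\le\varepsilon$.*

*(i) The output of Algorithm 1 is positive semidefinite and satisfies*
$$|\widetilde S-\Sigma^*|_\infty\le460\,\varepsilon\max\{1,\sqrt{d/t}\}.$$

*(ii) If $x\ge20\varepsilon$ and $0<\mu\le x$, then $\mathrm{APG}(\mu)$ started at $\widehat S$ is $x$-accurate after any $t\ge3d\varepsilon/\sqrt{\mu x}$ iterations.*

The proof is in Appendix B. Let $t^*(x)$ be the smallest budget within which some smoothing scheme is $x$-accurate with probability at least $1-d^{-3}$ under every nonparanormal model. This is the confidence level used by ZRL.

**Corollary 4.3.** *If $d\ge n$ and $Cr\le x\le c\sqrt r$, then*
$$t^*(x)\asymp\frac{d\log d}{nx^2}.$$

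*Proof.* The lower bound is Theorem 4.1(i) with $\nu=r$, because $1/d>d^{-3}$. For the upper bound, use Lemma 2.1 and Theorem 4.2(i) with $\varepsilon=9r$ and $t=\lceil d(460\varepsilon/x)^2\rceil$. The second stage does not change the order of the cost, since $dr^2/x^2\ge dr/c^2\gtrsim\sqrt d$. □

Parts (ii) of the two theorems give the first two rows of the table in §1 in the same way.

**Remark 4.4.** For $\mu\asymp r$, accuracy $\epsilon$ in the objective $H_\mu/\mu$ gives statistical error $O(r+\epsilon)$ whenever $|\widehat S-\Sigma^*|_\infty=O(r)$. Hence, for the start $\widehat S$, the factor suppressed in the rate $O(\epsilon^{-1/2}r^{-1/2})$ of ZRL's Remark 4.2 must be at least of order $dr$ in the worst case. This is consistent with their Theorem 3.4, which displays the Frobenius distance.

The hard model is nearly singular. A weaker polynomial obstruction is present even for independent variables.

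**Proposition 4.5.** *Let $\Sigma^*=I$, $n\ge C$ and $d\ge Cn$. With probability at least $0.9$, every smoothing scheme needs at least $c\min\{\sqrt{d/n},\,n\}$ iterations to become $0.01$-accurate. On the same event, for every $\mu>0$, $\mathrm{APG}(\mu)$ started at $\widehat S$ needs at least $cd/\sqrt{n\mu}$ iterations.*

The proof is in Appendix C. For $\mu=r$, the last bound is $cd/(n\log d)^{1/4}$.

## 5 Discussion and Conclusion

The lower bounds concern a class of algorithms, and do not show that the estimation problem itself is hard. For example, a normal-score correlation matrix is positive semidefinite without any projection (Liu et al., 2009). Definition 3.1 excludes diagonal preconditioning, non-Euclidean proximal maps and arbitrary starting points. It covers backtracking only in the first run, with the standard test (3.2). The test printed in equation (3.18) of ZRL has an extra factor $1/\theta_k$ in its quadratic term, and we do not analyze that variant.

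Two gaps remain. At constant confidence, our upper and lower iteration bounds differ by a factor $\log d$. For $x\gg\sqrt r$, Theorem 4.2 still applies, but we have no matching lower bound.

For $d\ge n$ and $Cr\le x\le c\sqrt r$, at the confidence level of ZRL, the worst-case tradeoff for smoothing schemes is determined up to constants. Their algorithm is optimal in this class at the parametric rate. With two smoothing levels and one restart, it is optimal throughout the range.

## A Proof of Theorem 4.1

We first work with the singular model $\Sigma^0$. Let $v_0=(-\omega,\frac14,\frac14,\frac14,\frac14)^T$, which is a null vector of the correlation matrix of (3.5). For block $\ell$, let $\widehat S_\ell$ be its $5\times5$ transformed Kendall matrix, and put $\xi_\ell=-v_0^T\widehat S_\ell v_0$.

**Lemma A.1.** *There are universal constants $c_1,C_1,\omega_0,\nu_0>0$ such that, for $d\ge n$, $\omega\le\omega_0$ and $\nu\le\nu_0$, the event*
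$$\mathcal E=\Big\{\max_\ell\xi_\ell\ge c_1\nu,\quad|\widehat S-\Sigma^0|_\infty\le C_1\nu\Big\}$$
*has probability at least $2/d$ if $\nu=r$, and at least $0.95$ if $\nu=n^{-1/2}$.*

*Proof.* A small $\nu_0$ forces $n$, and hence $d$, to be large. Fix one block and let $U=\sum_{1\le a\ne b\le4}\widehat\tau_{ab}$. This is a U-statistic in $X=(X_1,\dots,X_4)$ with the bounded kernel
$$h(z,z')=\Big(\sum_{a=1}^4\operatorname{sign}(z_a-z'_a)\Big)^2-4.$$
Put $g(z)=\mathbb Eh(z,X)-\mathbb EU$ and $\sigma^2=\mathbb Eg(X)^2$.

At $\omega=0$, the law of $X$ has full support on the hyperplane $\sum_az_a=0$. The continuous function $\mathbb Eh(z,X)$ tends to $-4$ along the ray through $(1,1,-1,-1)$, and to $0$ along the ray through $(3,-1,-1,-1)$. Hence $\sigma>0$ at $\omega=0$. Moreover $\sigma^2=\operatorname{Cov}(h(X,X'),h(X,X''))$ for independent copies $X',X''$, and this is continuous at $\omega=0$ by dominated convergence. So $\sigma\ge\sigma_0>0$ for all small $\omega$, with $\sigma_0$ universal.

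Let $\delta=\max_{j,k}|\widehat\tau_{jk}-\tau_{jk}|$. The common correlation of $X_1,\dots,X_4$ is $\varrho=\omega^2-(1-\omega^2)/3\in[-1/3,0]$. Since $v_0$ is a null vector, Taylor expansion of the sine gives
$$\xi\ge-\frac{\pi\sqrt{1-\varrho^2}}{32}\,(U-\mathbb EU)-\delta^2-\pi\omega\delta.$$
The last term accounts for the entries involving the hub. The fraction is at least $1/11$.

Define $\mathcal A=\{U-\mathbb EU\le-\sigma_0\nu/4\}$. For any fixed $C_0$, and for small enough $\omega_0$ and $\nu_0$, the event $\mathcal A\cap\{\delta\le C_0\nu\}$ implies $\mathcal E$ with $c_1=\sigma_0/50$ and $C_1=2C_0$. It remains to bound the probabilities.

*Case $\nu=n^{-1/2}$.* The Hoeffding decomposition is $U-\mathbb EU=\frac2n\sum_ig(X^i)+D$, with $\mathbb ED^2\le C/n^2$. By the Berry–Esseen theorem, the linear term is at most $-\sigma\nu/2$ with probability at least $\Phi(-1/4)-C/\sqrt n$. By Chebyshev's inequality, $\mathbb P(|D|>\sigma_0\nu/4)\le C/n$. Since $\Phi(-1/4)>0.4$, we get $\mathbb P(\mathcal A)\ge1/3$.

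Thus $\mathcal A$ occurs in some block with probability at least $1-(2/3)^8>0.96$. There are only 40 distinct variables, so $\mathbb P(\delta\le C_0\nu)\ge0.99$ for a universal $C_0\ge6$.

*Case $\nu=r$.* Let $\mathbb Q$ have density $1-rg/(2\sigma)$ with respect to the law of $X$. This density is positive for small $r$. Under $\mathbb Q^{\otimes n}$, the statistic $U$ has mean $\mathbb EU-\sigma r+O(r^2)$ and variance at most $C/n=Cr^2/\log d$. Hence $\mathbb Q^{\otimes n}(\mathcal A)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal A)\ge\frac{\mathbb Q^{\otimes n}(\mathcal A)^2}{(1+r^2/4)^n}\ge\tfrac14d^{-1/4}.$$
Lemma 2.1 now gives $\mathbb P(\mathcal E)\ge\frac14d^{-1/4}-d^{-3}\ge2/d$. □

*Proof of Theorem 4.1.* Set
$$\omega=\frac{c_1\nu}{18x},\qquad\gamma=\frac{40C_1\nu}{\omega^2}\asymp\frac{x^2}{\nu}.$$
For large $C$ and small $c$, the condition $C\nu\le x\le c\sqrt\nu$ implies
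$$\omega\le\min\{\omega_0,1/2\},\qquad\nu\le\nu_0,\qquad C_1\nu\le x,\qquad\gamma\le1.$$

*Step 1: a nonsingular model.* Replace the copies of each $X_a$ by a Markov chain
$$X_{a,i}=\sqrt{1-\eta^2}\,X_{a,i-1}+\eta\,\zeta_{a,i},\qquad i\ge1,$$
where $X_{a,0}=X_a$ is unobserved and the $\zeta_{a,i}$ are independent standard normals. The resulting correlation matrix $\Sigma^*$ is nonsingular. In each block, its graph is contained in a clique on $X_0,X_{1,1},\dots,X_{4,1}$ with one path attached to each $X_{a,1}$. The degree is therefore at most five.

Keep $n,d$ fixed and let $\eta\to0$. Then $\Sigma^*\to\Sigma^0$, and with probability tending to one all ranks agree with those of the singular model. Fix $\eta$ so small that $|\Sigma^*-\Sigma^0|_\infty\le x$ and that, with probability at least $p$, the ranks agree and $\mathcal E$ holds. We work on this event.

*Step 2: the input is close to the cone.* Let $z=(z_0,u)\in\mathbb R\times\mathbb R^4$. Write $u=u_\parallel+u_\perp$, where $u_\parallel$ is the projection onto $\mathbf 1$. For all $s\in\mathbb R$ and $\gamma\le1$, we have $(z_0+s)^2+\gamma z_0^2/2\ge\gamma s^2/3$. Therefore
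$$\begin{aligned}
\operatorname{Var}\Big(z_0X_0+\sum_au_aX_a\Big)+\gamma z_0^2
&=(z_0+\omega\mathbf 1^Tu)^2+\gamma z_0^2+\tfrac43(1-\omega^2)\|u_\perp\|_2^2\\
&\ge\tfrac\gamma2z_0^2+\tfrac43\gamma\omega^2\|u_\parallel\|_2^2+\|u_\perp\|_2^2\\
&\ge\gamma\omega^2\|z\|_2^2.
\end{aligned}$$
Consider the correlation matrix of the 40 distinct variables. After $\gamma$ is added to the hub diagonal entries, its smallest eigenvalue is at least $\gamma\omega^2=40C_1\nu$. Its estimation error has spectral norm at most $40C_1\nu$. Repeating rows and columns preserves semidefiniteness, and the hubs are not repeated. Writing $J$ for the diagonal indicator of the hubs, we obtain
$$\widehat S+\gamma J\succeq0,\qquad\text{and hence}\qquad\rho\le\sqrt8\,\gamma.\tag{A.1}$$

*Step 3: accurate matrices are far from the input.* Choose a block with $\xi_\ell\ge c_1\nu$, and let $j$ be its hub. Let $w\in\mathbb R^d$ spread mass $1/4$ uniformly over each of its four groups of copies. Then $\|w\|_1=1$ and $\|w\|_2^2\le10/d$. The vector $v=w-\omega e_j$ satisfies $v^T\widehat Sv=-\xi_\ell$.

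If $S$ is $x$-accurate, then $|S-\widehat S|_\infty\le3x$. Hence
$$0\le v^TSv\le-c_1\nu+3x(\omega^2+2\omega)+\frac{10}d\|S-\widehat S\|_F.$$
The middle term is at most $9\omega x=c_1\nu/2$. Thus
$$\|S-\widehat S\|_F\ge c_1\nu d/20.\tag{A.2}$$
Lemma 3.3, (A.1) and (A.2) give $t\ge c_1\nu d/(80\sqrt8\,\gamma)\gtrsim d\nu^2/x^2$. This proves (i).

*Step 4: a single run.* Let $P$ be the rescaling of $\widehat S+\gamma J$ to unit diagonal. Then $P\succeq0$, and $P$ differs from $\widehat S$ only in off-diagonal entries of the hub rows and columns. These entries of $\widehat S$ have absolute value at most $\omega+C_1\nu\le2\omega$. Each is multiplied by a factor in $[1-\gamma,1]$. With $C_2=1440C_1/c_1$, it follows that
$$|P-\widehat S|_\infty\le2\gamma\omega=C_2x,\qquad\|P-\widehat S\|_F\le4C_2x\sqrt d.$$
By (2.2) and (3.4), $\mathrm{APG}(\mu)$ satisfies
$$\|S^{(t)}-\widehat S\|_F\le8C_2x\sqrt d+t\sqrt{2C_2\mu x}.$$
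Since $\nu d\ge1$, we have $x\sqrt d\le c\sqrt{\nu d}\le c\nu d$. For small $c$, the first term is at most half the right side of (A.2). This proves (ii). □

## B Proof of Theorem 4.2

*Proof.* All iterates with $k\ge1$ are positive semidefinite, because $\theta_1=1$. For $\mathrm{APG}(\mu)$ started at $\widehat S$, (2.2) and (3.3) with $P=\Sigma^*$ give
$$H_\mu(S^{(t)}-\widehat S)\le4\mu\varepsilon+2d^2\varepsilon^2/t^2.\tag{B.1}$$
Under the conditions of (ii), a second use of (2.2) yields
$$|S^{(t)}-\Sigma^*|_\infty\le5\varepsilon+\frac\mu2+\frac{2d^2\varepsilon^2}{\mu t^2}\le\frac x4+\frac x2+\frac{2x}9<x.$$

For (i), let $S$ be the result of the first stage. By (B.1), $H_{\mu_1}(S-\widehat S)\le6\beta^2\varepsilon^2$. By (2.1), there are symmetric $E,R$ with
$$S-\widehat S=E+R,\qquad|E|_\infty\le6\varepsilon,\qquad\|R\|_F\le\sqrt{12}\,\beta\varepsilon.$$
Put $N=\Sigma^*-\widehat S-E$. Then $|N|_\infty\le7\varepsilon$ and $S+N-R=\Sigma^*\succeq0$.

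Since $7\sqrt{12}<25$, Lemma 3.4 provides a matrix $B$ with column norms at most $5\mu_2$ such that
$$P=S-R+B+B^T=\widehat S+E+B+B^T\succeq0.$$
Using $1\le\beta\le d$, we obtain
$$|P-\widehat S|_\infty\le16\mu_2,\qquad\|P-S\|_F\le\sqrt{12\beta}\,\mu_2+10\sqrt d\,\mu_2\le14\sqrt d\,\mu_2.$$
Apply (3.3) to the second stage with this $P$. It gives
$$H_{\mu_2}(\widetilde S-\widehat S)\le(64+392)\mu_2^2.$$
By (2.2), $|\widetilde S-\Sigma^*|_\infty\le456.5\,\mu_2+\varepsilon\le460\mu_2$. □

## C Proof of Proposition 4.5

*Proof.* Following Bandeira et al. (2017), we approximate the Kendall matrix by the Gram matrix of its Hoeffding projection. Let $A\in\mathbb R^{d\times n}$ have entries $A_{ji}=\sqrt3\,(2\Phi(X^i_j)-1)$, and let $Q=AA^T/d$. These entries are independent and bounded, with mean zero and variance one.

By Vershynin (2012, Theorem 5.39), all singular values of $A$ lie within $C\sqrt n$ of $\sqrt d$ with probability at least $0.99$. For large $d/n$, the matrix $Q$ then has exactly $n$ nonzero eigenvalues, all in $[0.995,1.005]$.

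Let $P=\frac\pi2[\widehat\tau_{jk}]$. This is a Gram matrix of sign vectors, so $P\succeq0$. We have $|P_{jk}-\widehat S_{jk}|\le|\widehat\tau_{jk}|^3\le1$. For $j\ne k$, Hoeffding's inequality gives $\mathbb E\widehat\tau_{jk}^6\le C/n^3$, and the Hoeffding decomposition gives
$$\mathbb E\Big(\widehat\tau_{jk}-\tfrac{2d}{3n}Q_{jk}\Big)^2\le C/n^2.$$
The diagonal entries of $\frac dnQ$ are at most $3$. By Markov's inequality, with probability at least $0.95$,
$$\|P-\widehat S\|_F\le C(\sqrt d+dn^{-3/2}),\qquad\Big\|\widehat S-\tfrac{\pi d}{3n}Q\Big\|_F\le C(\sqrt d+d/n).\tag{C.1}$$

For large $n$ and $d/n$, these events imply
$$\langle Q,\widehat S\rangle\ge\tfrac\pi3(0.995)^2d-C\sqrt n\,(\sqrt d+d/n)\ge1.03\,d.$$
Every $0.01$-accurate $S$ has $\langle Q,S\rangle\le1.005\operatorname{tr}S\le1.016\,d$. Since $\|Q\|_F\le1.005\sqrt n$, it follows that
$$\|S-\widehat S\|_F\ge0.01\,d/\sqrt n.$$
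The first claim follows from Lemma 3.3 and $\rho\le\|P-\widehat S\|_F$. For the second, (3.4) gives $\|S^{(t)}-\widehat S\|_F\le2\|P-\widehat S\|_F+t\sqrt{2\mu}$. By (C.1), the first term is at most $0.005\,d/\sqrt n$. □

## D Proof of Lemma 3.2

*Proof.* Let $\ell_k\le f_k$ be the linearization of $f_k$ at $M^{(k)}$. Since $S^{(k)}-M^{(k)}=\theta_k(W^{(k)}-W^{(k-1)})$, condition (3.2) gives
$$f_k(S^{(k)})\le(1-\theta_k)f_k(S^{(k-1)})+\theta_k\Big[\ell_k(W^{(k)})+\tfrac{\theta_k}2\|W^{(k)}-W^{(k-1)}\|_F^2\Big].$$
The matrix $W^{(k)}$ minimizes the bracketed function over the cone. By strong convexity, the bracket is at most
$$f_k(P)+\tfrac{\theta_k}2\|W^{(k-1)}-P\|_F^2-\tfrac{\theta_k}2\|W^{(k)}-P\|_F^2.$$

Divide by $\theta_k^2$. The coefficient $(1-\theta_k)/\theta_k^2=(k^2-1)/4$ vanishes for $k=1$ and is at most $\theta_{k-1}^{-2}$ afterwards. Since $0\le f_k\le f_{k-1}$, the inequalities telescope. Using $\sum_{k\le t}\theta_k^{-1}\le t^2$, we obtain
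$$\tfrac{t^2}4f_t(S^{(t)})+\tfrac12\|W^{(t)}-P\|_F^2\le\tfrac12\|S^{(0)}-P\|_F^2+t^2f_1(P).$$
This proves (3.3). It also proves (3.4), because $S^{(t)}$ is a convex combination of $W^{(1)},\dots,W^{(t)}$. □

## E Proof of Lemma 3.3

*Proof.* Let $P=\Pi_+(\widehat S)$. We show that every run satisfies
$$\|S^{(k)}-P\|_F\le\|S^{(0)}-P\|_F+2k\rho.\tag{E.1}$$

Every surrogate satisfies $F(A)\le\frac12\|A\|_F^2$. For an accelerated run, this gives $F_1(P-\widehat S)\le\rho^2/2$, and (3.4) implies (E.1).

A backtracking run starts at $\widehat S$, where the gradient vanishes. Hence $M^{(1)}=\widehat S$ and $S^{(1)}=P$. Condition (3.2) at $k=1$ then reads $F_1(P-\widehat S)\le\rho^2/2$, and (3.4) applies again.

For a splitting run, the map $Z\mapsto Z-2\nabla f_k(Z)$ is nonexpansive, by cocoercivity of the gradient. It moves $P$ by at most $2\rho$. So $Y=Z^{(k-1)}-2G^{(k)}$ satisfies
$$\|Y-P\|_F\le\|Z^{(k-1)}-P\|_F+2\rho.$$
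The reflection $2\Pi_+-\mathrm{Id}$ is nonexpansive and fixes $P$, and
$$Z^{(k)}=\tfrac12Z^{(k-1)}+\tfrac12\big(2\Pi_+(Y)-Y\big).$$
Therefore $\|Z^{(k)}-P\|_F\le\|Z^{(k-1)}-P\|_F+\rho$. Together with $\|S^{(k)}-P\|_F\le\|Y-P\|_F$, this gives (E.1).

The first run starts at distance $\rho$ from $P$, and balls are convex. By induction over the runs, $\|S-P\|_F\le(2t+1)\rho$. Hence $\|S-\widehat S\|_F\le(2t+2)\rho\le4t\rho$. □

## F Proof of Lemma 3.4

We use the lemma of Douglas (1966): if $A_1A_1^T\preceq A_2A_2^T$, then $A_1=A_2K$ for some $K$ with $\|K\|_2\le1$. The use of diagonal weights and separation is borrowed from Pietsch factorization; see Tropp (2009).

*Proof.* Adding $\Pi_+(-R)$ to both $S$ and $R$ leaves $S-R$ unchanged and does not increase $\|R\|_F$. So we may assume $R\succeq0$. Put $b=|N|_\infty\|R\|_F$, and define the closed convex set
$$\mathcal B=\{B:S-R+B+B^T\succeq0\}.$$

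Fix a probability vector $q$ with positive entries, and let $D=\operatorname{diag}(q)^{1/2}$. The matrix $N_1=\Pi_+(DND)$ satisfies
$$\|N_1\|_F^2\le\sum_{j,k}q_jq_kN_{jk}^2\le|N|_\infty^2.$$
With $L=D^{-1}N_1^{1/2}$, we have $N\preceq LL^T$, and hence $R\preceq S+LL^T$.

Douglas's lemma with $A_2=[S^{1/2},L]$ gives $R^{1/2}=S^{1/2}K_1+LK_2$, where $\|K_1\|_2,\|K_2\|_2\le1$. Put $B=R^{1/2}K_2^TL^T$. Then
$$S\succeq S^{1/2}K_1K_1^TS^{1/2}=(R^{1/2}-LK_2)(R^{1/2}-LK_2)^T\succeq R-B-B^T,$$
so $B\in\mathcal B$. Moreover,
$$\sum_jq_j\|Be_j\|_2^2=\|BD\|_F^2=\operatorname{tr}(RK_2^TN_1K_2)\le\|R\|_F\|N_1\|_F\le b.\tag{F.1}$$

It remains to find one $B$ that works for all weights. Let
$$\mathcal K=\{z\in\mathbb R^d:\text{ some }B\in\mathcal B\text{ has }\|Be_j\|_2^2\le z_j\text{ for all }j\}.$$
This set is nonempty, convex and contained in $\mathbb R^d_+$. It is closed, because a bounded sequence of $z$'s has a bounded sequence of associated $B$'s. It is also stable under increasing any coordinate.

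Suppose that $b\mathbf 1\notin\mathcal K$. Strict separation gives a probability vector $q$ with $\inf_{z\in\mathcal K}q^Tz>b$. Since $\mathcal K\subset\mathbb R^d_+$, this inequality survives mixing $q$ with a small multiple of the uniform distribution. The entries of $q$ are then positive, which contradicts (F.1). Hence $b\mathbf 1\in\mathcal K$. □
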